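# On Exploration with the Online Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap Thompson sampling keeps an ensemble of estimates, gives each new observation an independent random weight in each member, and acts greedily for a randomly chosen member. It is the exploration rule of online bagging and of Bootstrapped DQN. Existing regret bounds concern substitutes for this rule, which redraw the weights, add artificial noise to the rewards, or maximize over the ensemble. We prove regret bounds with permanent weights and unaltered rewards. In $d$-dimensional linear bandits with adaptive action sets and arbitrary bounded noise, random initialization and weights of variance $\widetilde O(d)$ give regret $\widetilde O(d^{3/2}\sqrt T)$. This variance is necessary up to logarithmic factors, and the ordinary bootstrap can have linear regret. In generalized linear bandits with an initial design, we obtain a leading term that scales with the reward variance of the optimal action. In tabular Markov decision processes, we obtain $\sqrt T$ regret for bootstrapped value iteration with randomized priors. All three upper bounds rest on one anti-concentration inequality for ensembles trained on adaptively collected data.

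**Keywords:** Bootstrap, Ensemble sampling, Generalized linear bandits, Online bagging, Reinforcement learning, Thompson sampling

## 1 Introduction

Recommendation, treatment allocation and control all require a learner to collect its own data. Thompson sampling does this by acting on a draw from a posterior distribution, which may be hard to specify or to compute. Eckles and Kaptein (2014) proposed replacing the posterior by the online bootstrap of Oza and Russell (2001). Several models are trained on the same stream, each with its own random weights, and one of them is consulted for each decision. The idea underlies Bootstrapped DQN (Osband et al., 2016, 2018) and is a standard baseline for contextual bandits (Bietti et al., 2021).

Whether this method has small regret has remained open. Kveton et al. (2019) showed that the naive bootstrap can fail, and repaired it with pseudo-rewards. Their guarantee, like those of Riou and Honda (2020) and Wan et al. (2023), is for multi-armed bandits with the history resampled afresh in every round. Wu et al. (2022) treat linear bandits with a residual bootstrap, again redrawn in every round. Redrawing makes the weights independent of the data. Permanent weights influence which data are collected, so this independence is lost.

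The closest results concern ensemble sampling (Lu and Van Roy, 2017), in which each member adds permanent artificial noise to the rewards. For linear bandits, Janz, Litvak and Szepesvári (2024) proved regret $\widetilde O(d^{5/2}\sqrt T)$. Lee and Oh (2024) obtained $\widetilde O(d^{3/2}\sqrt T)$ for finitely many arms, and Akhavan et al. (2026) obtained it for general action sets by representing Gaussian perturbations as Brownian motions with a common clock. Hwang and Oh (2026) study smaller ensembles, and Sun et al. (2025) study nonlinear rewards. These arguments do not cover the bootstrap. Its perturbation is a weight times a residual, so it is skewed, it may vanish, and its variance depends on the member's own error.

In this paper we show that the online bootstrap explores when the variance of its weights is of order $d$, up to logarithmic factors. In linear bandits it attains the $\widetilde O(d^{3/2}\sqrt T)$ rate of linear Thompson sampling (Agrawal and Goyal, 2013), without pseudo-rewards, forced exploration or a lower bound on the noise. A matching lower bound shows that a substantially smaller weight variance fails. We also treat generalized linear bandits and episodic reinforcement learning.

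Section 2 describes the procedure. Section 3 gives three model settings and the regret bounds, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 The bootstrap exploration procedure

In round $t=1,\dots,T$ the learner is shown a nonempty compact set $\mathcal X_t\subset\mathbb R^d$. This set may depend on the whole past, including the learner's weights. The learner picks $X_t\in\mathcal X_t$ and observes
$$Y_t=\mu(X_t^\top\theta_*)+\varepsilon_t,$$
where $\mu$ is a known increasing function and $\theta_*$ is unknown. With $x_t^*$ a maximizer of $x^\top\theta_*$ over $\mathcal X_t$, the regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T r_t,\qquad r_t=\mu(x_t^{*\top}\theta_*)-\mu(X_t^\top\theta_*).$$

The ensemble has $B$ members, started at independent points $\theta_{0,b}=\zeta_b\sim\mathcal N(0,\tau^2I)$. In round $t$ the learner draws $b$ uniformly from $\{1,\dots,B\}$ and plays
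$$x_{t,b}\in\operatorname*{argmax}_{x\in\mathcal X_t}x^\top\theta_{t-1,b}.\tag{1}$$
After seeing $Y_t$, it draws independent weights $W_{t,1},\dots,W_{t,B}$ from a law with
$$\mathbb EW=1,\qquad \operatorname{Var}W=\nu\ge1,\qquad 0\le W\le K\nu,\tag{2}$$
where $K$ is a constant. These weights are never redrawn.

The main example is a mask: $W=\nu+1$ with probability $1/(\nu+1)$, and $W=0$ otherwise. Then $K=2$, and $\nu=1$ gives the double-or-nothing bootstrap of Eckles and Kaptein (2014).

We consider two ways of updating the members. The *refitted form* is online bagging, with the randomized prior of Osband et al. (2018):
$$\theta_{t,b}\in\operatorname*{argmin}_\theta\ \sum_{i\le t}W_{i,b}\,\ell(X_i^\top\theta,Y_i)+\frac\lambda2\|\theta-\zeta_b\|^2,\qquad \ell(z,y)=\int_0^z\mu(z')\,dz'-yz.\tag{3}$$
If no minimizer exists, the estimate is arbitrary. The *gradient form*, for $\mu(z)=z$, multiplies each gradient step by the weight:
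$$\theta_{t,b}=\theta_{t-1,b}+W_{t,b}\,\Lambda_t^{-1}X_t\,(Y_t-X_t^\top\theta_{t-1,b}),\qquad \Lambda_t=\lambda I+\sum_{i\le t}X_iX_i^\top.\tag{4}$$
This is the randomly weighted recursion of Fang et al. (2017), with a matrix step size shared by all members.

## 3 Theoretical Results

Fix $\delta\in(0,1/2]$ and put
$$L=\log\{2dB\nu(1+\lambda)(1+\tau)T/\delta\},\qquad D=dL.$$
The constants $c,C,C_0$ depend only on $K$, and $C_0$ is sufficiently large. The notation $\widetilde O$ hides powers of $L$. The tuning parameters enter $L$ only through their logarithms, so the conditions below can be met with $L=O(\log(2dT/\delta))$.

### 3.1 Model Setting 1

The first setting is the linear bandit, $\mu(z)=z$, under the following assumptions.

**(A1)** $\|\theta_*\|\le1$, and every $\mathcal X_t$ lies in the unit ball.

**(A2)** $|\varepsilon_t|\le1$, and $\varepsilon_t$ has mean zero given the past and $X_t$.

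We write $\sigma_t^2$ for the conditional variance of $\varepsilon_t$. It may be chosen adversarially and may be zero.

**Example 1** (Rare rewards). Let $Y_t$ be Bernoulli with a small mean $X_t^\top\theta_*$. The first rewards are then likely to be all zero, and reweighting them produces no variation. This is the mechanism behind the counterexample of Kveton et al. (2019). Assumptions A1–A2 allow it.

### 3.2 Model Setting 2

The second setting is the generalized linear bandit. All action sets lie in a fixed compact set $\mathcal X$ that spans $\mathbb R^d$. We use (3) with $\lambda=0$, so there is no prior.

**(B1)** $\mu$ is twice differentiable, with $\dot\mu>0$ and $|\ddot\mu|\le\dot\mu$. For $x\in\mathcal X$, we have $|\mu(x^\top\theta_*)|\le1$ and $1/\kappa\le\dot\mu(x^\top\theta_*)\le1$.

**(B2)** Assumption A2 holds, and for some dispersion $\phi\in(0,1]$,
$$\phi\,\dot\mu(X_t^\top\theta_*)/K\le\sigma_t^2\le\phi\,\dot\mu(X_t^\top\theta_*).$$

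**(B3)** The first $n_0$ actions form a fixed design with $x^\top(\sum_{i\le n_0}X_iX_i^\top)^{-1}x\le2d/n_0$ for all $x\in\mathcal X$. Rule (1) is used afterwards.

An initial design is customary for randomized exploration in this model (Kveton et al., 2020). For $n_0\ge d(d+1)$, one is obtained by rounding the optimal design of Kiefer and Wolfowitz (1960).

**Example 2** (Logistic bandit). For Bernoulli rewards and $\mu(z)=1/(1+e^{-z})$, Assumptions B1–B2 hold with $\phi=1$. The constant $\kappa$ can be exponentially large in $\|\theta_*\|$.

**Example 3** (Unknown noise level). For linear mean rewards in $[-1,1]$ and noise satisfying A2 with constant variance $\sigma^2>0$, they hold with $\kappa=1$ and $\phi=\sigma^2$.

### 3.3 Model Setting 3

The third setting is an episodic Markov decision process with $H$ layers of $S$ states and $A$ actions. There are $d=SAH$ state–action pairs $z=(s,a)$. Rewards lie in $[0,1/H]$, so values lie in $[0,1]$. A round is now an episode, whose initial state may be chosen adaptively. The regret $r_t$ is the suboptimality, at that state, of the policy played.

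Each observed transition $(z_i,Y_i,s_i')$ receives weights $W_{i,b}$. Member $b$ solves (3) layer by layer, with squared loss and indicator features:
$$Q_b(z)=\frac{\lambda\zeta_b(z)+\sum_{i:z_i=z}W_{i,b}\{Y_i+V_b(s_i')\}}{\lambda+\sum_{i:z_i=z}W_{i,b}},\qquad V_b(s)=\max_aQ_b(s,a),\tag{5}$$
where $V_b=0$ after the last layer. In each episode the learner draws one member uniformly and follows its greedy policy. This is the tabular, exactly fitted form of Bootstrapped DQN with randomized priors. It has no bonuses and no clipping.

### 3.4 Regret properties

**Theorem 1** (Model Setting 1). *Assume A1–A2, $\nu\ge C_0D$ and $\tau\ge C_0$. Suppose that either*

*(i) the gradient form is used, with $\lambda\ge C_0\nu L$ and $B\ge\nu D$; or*

*(ii) the refitted form is used, with $\lambda\ge C_0\nu D^2$ and $B\ge C_0D$.*

*Then, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le C\tau D\sqrt{\lambda T}.$$

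With the smallest admissible parameters, the gradient form has regret $\widetilde O(d^{3/2}\sqrt T)$ and uses $\widetilde O(d^2)$ members. Under masks, only $\widetilde O(d)$ members are updated per round on average. A round then costs one linear maximization and $\widetilde O(d^2)$ expected arithmetic. The refitted form has regret $\widetilde O(d^{5/2}\sqrt T)$ with $\widetilde O(d)$ members.

**Theorem 2** (Model Setting 2). *Assume B1–B3, $\nu\ge C_0D$, $B\ge C_0D$ and $n_0\ge C_0\kappa d\nu D^2/\phi$. Then, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le CD\Big\{\nu\phi\sum_{t=1}^T\dot\mu(x_t^{*\top}\theta_*)\Big\}^{1/2}+Cn_0.$$

The smallest admissible parameters give
$$\widetilde O\Big(d^{3/2}\sqrt{\phi\textstyle\sum_t\dot\mu(x_t^{*\top}\theta_*)}+\kappa d^4/\phi\Big)$$
with $\widetilde O(d)$ members, for any number of actions. The leading term is free of $\kappa$. The learner needs an upper bound on $\kappa/\phi$ only to choose $n_0$. Variance-sensitive bounds have been studied for freshly drawn perturbations (Janz, Liu, Ayoub and Szepesvári, 2024; Perneczky et al., 2026). We know of none for a permanent ensemble.

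**Theorem 3** (Model Setting 3). *Assume $\nu\ge C_0D$, $B\ge C_0D$, $\tau\ge C_0\sqrt d$ and $\lambda\ge C_0SH^2\nu LD$. Then, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le C\sqrt{\nu LDT}+C\lambda\tau D\sqrt L.$$

With the smallest admissible parameters this is $\widetilde O(SAH\sqrt T+SH^2(SAH)^{7/2})$.

The last theorem shows that, for bandits, the condition on $\nu$ is sharp up to logarithmic factors. Hamidi and Bayati (2020) found a related need to inflate the posterior variance in Gaussian Thompson sampling.

**Theorem 4** (Necessity). *Suppose $\nu\log(2B)\le cd$. Use the refitted form with any $\lambda\ge0$, or the gradient form with $\lambda\ge4K\nu$. For every integer $n\ge\{2dB\nu(1+\lambda)(1+\tau)\}^C$, there is a linear bandit satisfying A1–A2 on which, with probability at least $0.9$,*
$$\mathrm{Reg}_T\ge(T-nd)/\sqrt n\qquad\text{for all }T.$$

If the tuning parameters are polynomial in $d$ and $\log T$, the regret is therefore $T/\mathrm{poly}(d,\log T)$ once $T\ge2nd$. In particular, the ordinary bootstrap, with $\nu=1$, fails in high dimension. The instance also satisfies B1–B3, so an initial design does not remove the problem.

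## 4 Discussion

Under masks, the condition on $\nu$ says that each member should see about a $1/d$ fraction of the data. An adaptively chosen direction can carry an estimation error of $\sqrt d$ standard deviations, and the members must disagree by that much. Reweighting supplies this disagreement where the data are noisy. The random initial points supply it where the data are scarce or noiseless.

Several questions remain. We do not know whether the gradient form needs $\widetilde O(d^2)$ members, or whether the refitted form attains $d^{3/2}\sqrt T$ without an initial design. Theorem 4 uses an action set that depends on past rewards, so a smaller variance might suffice for a fixed action set.

Theorem 3 is not minimax optimal. Its content is that permanent masks and priors suffice for deep exploration. Earlier guarantees for randomized value functions redraw the noise (Russo, 2019) or act on a maximum over the ensemble (Tiapkin et al., 2023).

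## Appendix

We write $\operatorname{av}_b$ for the average over the members and $\|u\|_\Lambda^2=u^\top\Lambda u$. The constants $c$ and $C$ do not depend on $C_0$. Each concentration bound below is taken with total failure probability at most $\delta/20$, after a union bound over members and coordinates. No proof uses more than twenty such bounds, and we work on their intersection.

We use three standard tools. Let $m_1,\dots,m_N$ be martingale differences with $|m_i|\le M$, predictable variation $\langle m\rangle_n$, and $N\le e^{2L}$. Freedman's inequality (Freedman, 1975), applied at dyadic levels of the variation, shows that for $y\ge L$, with probability at least $1-e^{-y}$,
$$\Big|\sum_{i\le n}m_i\Big|\le C\big(\sqrt{y\langle m\rangle_n}+yM\big)\quad\text{for all }n\le N.\tag{A.1}$$
Suppose that $m_i=u^\top\Xi_iu'$, where the $\Xi_i$ are martingale differences with at most $d$ rows and columns and operator norm at most $M$. Then (A.1) holds with $y=CD$ for all unit vectors $u,u'$ at once. Indeed, nets of mesh $1/N$ have at most $e^{CD}$ points, and moving to the nets changes each side by at most $CDM$.

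Second, let $\xi_i\in[0,M]$ be adapted, with conditional means $\bar\xi_i$. Since the conditional variance is at most $M\bar\xi_i$, (A.1) gives
$$\sum_{i\le n}\xi_i\le2\sum_{i\le n}\bar\xi_i+CyM,\qquad \sum_{i\le n}\bar\xi_i\le2\sum_{i\le n}\xi_i+CyM.\tag{A.2}$$

Third, let $\Lambda_0\succeq I$ and $\Lambda_t=\Lambda_{t-1}+x_tx_t^\top$ with $\|x_t\|\le1$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011) gives
$$\sum_{t\le T}\|x_t\|^2_{\Lambda_{t-1}^{-1}}\le2d\log(1+T)\le2D.\tag{A.3}$$

For numbers $Z=(Z_1,\dots,Z_B)$, define
$$\Psi(Z)=\operatorname{av}_b|Z_b|+3\operatorname{av}_bZ_b.$$
Changing every $Z_b$ by at most $\epsilon$ changes $\Psi$ by at most $4\epsilon$. The following variant of the optimism argument (Abeille and Lazaric, 2017) needs only first moments. It does not require a constant fraction of the members to be optimistic.

**Lemma 1.** *If $0\le g_b\le U_b-Z_b$ for every $b$ and $\Psi(Z)\ge0$, then $\operatorname{av}_bg_b\le2\operatorname{av}_b|U_b|$.*

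**Proof.** We have $\Psi(Z)=2\operatorname{av}_b(Z_b)_++2\operatorname{av}_bZ_b$, so $-\operatorname{av}_bZ_b\le\operatorname{av}_b(Z_b)_+$. Since $Z_b\le U_b$, also $(Z_b)_+\le|U_b|$. Averaging $g_b\le U_b-Z_b$ gives the claim. $\square$

Our main tool is Proposition 1, which holds under the following conditions.

**(C1)** The vectors $\zeta_b\sim\mathcal N(0,\tau^2I)$ are drawn first. At each step $i\le N$, where $N\le e^L$, a vector $X_i$ with $\|X_i\|\le1$ and numbers $p_{i,1},\dots,p_{i,B}$ are chosen using the past.

**(C2)** Next, $\varepsilon_i\in[-1,1]$ is revealed, with conditional mean zero and conditional variance $\sigma_i^2$. Then the weights $W_{i,b}$ are drawn from (2), independently of each other and of the past.

**(C3)** For a constant $\rho$, we have $\sum_ip_{i,b}^2\le\rho^2$ for every $b$. Moreover $\nu\ge C_0D$ and $B\ge C_0D$, and either $\rho=0$ or $B\ge\nu D$.

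Define
$$G_{n,b}=\lambda\zeta_b+\sum_{i\le n}\{\varepsilon_i+(W_{i,b}-1)(\varepsilon_i-p_{i,b})\}X_i,$$
$$\Omega_n(u)^2=\lambda^2\tau^2\|u\|^2+\nu\sum_{i\le n}\sigma_i^2(u^\top X_i)^2.$$
When $\rho=0$, we simply have $G_{n,b}=\lambda\zeta_b+\sum_{i\le n}W_{i,b}\varepsilon_iX_i$.

**Proposition 1.** *Under C1–C3, with probability at least $1-\delta/20$, for all $n\le N$ and all $u\in\mathbb R^d$,*
$$\Psi\big((u^\top G_{n,b})_{b\le B}\big)\ge\Omega_n(u)/128-C(\nu+\rho)\|u\|.$$

**Proof.** Fix a unit vector $u$. Write $a_i=u^\top X_i$, $\gamma=\lambda\tau$, $\Omega_n=\Omega_n(u)$, and
$$h_{i,b}=a_i(W_{i,b}-1)(\varepsilon_i-p_{i,b}),\qquad Z_{n,b}=\lambda u^\top\zeta_b+\sum_{i\le n}h_{i,b}.$$
Thus $u^\top G_{n,b}=Z_{n,b}+\sum_{i\le n}a_i\varepsilon_i$. We take $y=CD$ in all concentration bounds, which leaves room for a union bound over $u$.

*Step 1: averages of martingales.* Let $c_{i,b}\in[-1,1]$ be determined before step $i$. Reveal the weights one at a time. The martingale $\sum_{i\le n}\operatorname{av}_bc_{i,b}h_{i,b}$ then has increments at most $K\nu(1+\rho)/B$. By (A.2), its variation is at most
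$$\frac{2\nu}B\Big(\sum_{i\le n}a_i^2\varepsilon_i^2+\rho^2\Big)\le\frac CB(\Omega_n^2+\nu D+\nu\rho^2).$$
Hence (A.1) and C3 give
$$\Big|\sum_{i\le n}\operatorname{av}_bc_{i,b}h_{i,b}\Big|\le\mathcal E_n:=CC_0^{-1/2}\Omega_n+C(\nu+\rho).\tag{A.4}$$
Note that $\mathcal E_n$ is nondecreasing in $n$.

A Gaussian tail bound gives $|\operatorname{av}_bZ_{0,b}|\le C\gamma\sqrt{D/B}$. Also, (A.1) gives $|\sum_{i\le n}a_i\varepsilon_i|\le C\sqrt{D/\nu}\,\Omega_n+CD$. Taking $c_{i,b}=1$ in (A.4), we obtain
$$|\operatorname{av}_bZ_{n,b}|+\Big|\sum_{i\le n}a_i\varepsilon_i\Big|\le C\mathcal E_n.\tag{A.5}$$

*Step 2: a convex potential.* Fix a scale $v=2K\nu2^k$ with integer $0\le k\le CL$. Let
$$f(z)=\begin{cases}z^2/(4v),&|z|\le2v,\\ |z|-v,&|z|>2v.\end{cases}$$
This function is convex, with $|f'|\le1$ and $0\le f(z)\le|z|$. Put $F_n=\operatorname{av}_bf(Z_{n,b})$ and
$$\Gamma_n=\sum_{i\le n}\operatorname{av}_b\{f(Z_{i,b})-f(Z_{i-1,b})-f'(Z_{i-1,b})h_{i,b}\}.$$
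By convexity, $\Gamma_n$ is nondecreasing. By (A.4) with $c_{i,b}=f'(Z_{i-1,b})$,
$$|F_n-F_0-\Gamma_n|\le\mathcal E_n.\tag{A.6}$$

Let $I_{i,b}$ be the indicator of $|Z_{i-1,b}|\le v$. When $I_{i,b}=1$, the corresponding summand of $\Gamma_n$ is at least $\min(h_{i,b}^2,v^2)/(4v)$. Let $\bar p_{i,b}$ be the point of $[-1,1]$ nearest to $p_{i,b}$, and put $\bar h_{i,b}=a_i(W_{i,b}-1)(\varepsilon_i-\bar p_{i,b})$. Then $|\bar h_{i,b}|\le\min(|h_{i,b}|,v)$.

Apply (A.2) first to the weights, with $M=C\nu^2/B$, and then to the noise, with $M=4\nu$. The conditional mean of $(\varepsilon_i-\bar p_{i,b})^2$ is at least $\sigma_i^2$, so
$$\begin{aligned}4v\Gamma_n&\ge\sum_{i\le n}\operatorname{av}_bI_{i,b}\bar h_{i,b}^2\\&\ge\frac\nu2\sum_{i\le n}a_i^2\operatorname{av}_bI_{i,b}(\varepsilon_i-\bar p_{i,b})^2-C\nu^2\\&\ge\frac\nu4\sum_{i\le n}a_i^2\sigma_i^2\operatorname{av}_bI_{i,b}-C\nu^2.\end{aligned}\tag{A.7}$$
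By Hoeffding's inequality, at least a quarter of the members have $|Z_{0,b}|\ge\gamma$. Hence $F_0\ge\gamma^2/(16v)$ whenever $\gamma\le v$. We take these bounds for all the scales $v$ simultaneously.

*Step 3: the ensemble stays spread out.* We claim that
$$\operatorname{av}_b|Z_{n,b}|\ge\Omega_n/64-C\mathcal E_n.\tag{A.8}$$
This is trivial if $\Omega_n<2K\nu$. Otherwise, choose the scale with $\Omega_n\le v<2\Omega_n$. There are two cases.

If $\operatorname{av}_bI_{i,b}\ge1/2$ for every $i\le n$, then (A.7) gives
$$F_0+\Gamma_n\ge\frac{\gamma^2}{16v}+\frac{\Omega_n^2-\gamma^2}{32v}-C\nu\ge\frac{\Omega_n}{64}-C\nu.$$
If instead $\operatorname{av}_bI_{i,b}<1/2$ for some $i\le n$, then $F_{i-1}\ge v/8$. Monotonicity of $\Gamma$ and (A.6) give
$$F_0+\Gamma_n\ge F_0+\Gamma_{i-1}\ge v/8-\mathcal E_n.$$
In both cases, (A.6) and $f(z)\le|z|$ yield (A.8).

*Step 4: all directions.* By (A.5) and (A.8), $\Psi\ge\Omega_n/64-C\mathcal E_n$. For large $C_0$, this is the assertion for the fixed vector $u$.

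On the event $\max_b\|\zeta_b\|\le C\tau\sqrt D$, both $\Psi$ and $\Omega_n$ are Lipschitz in $u$ with constant $e^{CL}(1+\rho)$. A union bound over a net of mesh $e^{-CL}$ therefore extends the assertion to the unit sphere, at an additive cost $C(1+\rho)$. Homogeneity gives all $u$. $\square$

In the bandit proofs we write $\Delta_{t,b}=\theta_{t,b}-\theta_*$. The greedy rule (1) implies
$$0\le(x_t^*-x_{t,b})^\top\theta_*\le x_{t,b}^\top\Delta_{t-1,b}-x_t^{*\top}\Delta_{t-1,b},\tag{A.9}$$
which has the form required by Lemma 1. We write $\bar r_t$ and $\bar q_t$ for conditional means taken just before the member is drawn in round $t$. By (A.2), $\mathrm{Reg}_T\le2\sum_t\bar r_t+CL$.

**Proof of Theorem 1.** Let $q_t=\|X_t\|^2_{\Lambda_{t-1}^{-1}}\le1/\lambda$, and let $R=C_1\tau\sqrt{\lambda D}$ for a large constant $C_1$ that does not depend on $C_0$. We shall show that, for all $t$, $b$ and $x$,
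$$\|\Delta_{t,b}\|_{\Lambda_t}\le R,\qquad \Psi\big((x^\top\Delta_{t,b})_{b\le B}\big)\ge0.\tag{A.10}$$
Given this, (A.9) and Lemma 1 yield $\bar r_t\le2R\sqrt{\bar q_t}$. By (A.2) and (A.3), $\sum_t\bar q_t\le CD$. Thus $\mathrm{Reg}_T\le CR\sqrt{DT}+CL$, which is the stated bound.

(i) Put $p_{t,b}=X_t^\top\Delta_{t-1,b}$. Multiplying (4) by $\Lambda_t$ and summing over rounds gives the exact identity
$$\Lambda_t\Delta_{t,b}=G_{t,b}-\lambda\theta_*.\tag{A.11}$$
Fix $b$ and drop it from the notation. Expanding the square in (4) gives
$$\|\Delta_t\|^2_{\Lambda_t}\le\|\Delta_{t-1}\|^2_{\Lambda_{t-1}}+p_t^2+2W_tp_t(\varepsilon_t-p_t)+W_t^2q_t(\varepsilon_t-p_t)^2.$$
Let $\Phi_t=\|\Delta_t\|_{\Lambda_t}^2+\frac12\sum_{i\le t}p_i^2$. Since $\lambda\ge4K\nu$, we have $W_tq_t\le1/4$, and so
$$\Phi_t\le\Phi_{t-1}+m_t+2K\nu W_tq_t,\qquad m_t=\tfrac32(1-W_t)p_t^2+2W_tp_t\varepsilon_t.\tag{A.12}$$
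A Gaussian tail bound gives $\Phi_0\le C\tau^2\lambda D$. By (A.2) and (A.3), $\sum_tW_tq_t\le CD$.

Stop the martingale $\sum_tm_t$ when $\Phi_t$ first exceeds $R^2$. Up to and including that time, $p_t^2\le R^2/\lambda$ and $\sum_{i\le t}p_i^2\le3R^2$. The increments are thus at most $C\nu(R^2/\lambda+R/\sqrt\lambda)$, and the variation is at most $C\nu(R^4/\lambda+R^2)$. By (A.1) and $\lambda\ge C_0\nu L$, up to and including the stopping time,
$$\Phi_t\le C\tau^2\lambda D+CC_0^{-1/2}R^2+CR\sqrt{\nu L}<R^2.$$
So the process never stops. This proves the first part of (A.10), and also $\sum_tp_{t,b}^2\le2R^2$.

Now apply Proposition 1 with $\rho=\sqrt2R$. To meet C3 on the whole probability space, replace $p_{t,b}$ by zero from the first time its running sum of squares would exceed $\rho^2$. On our event this changes nothing. With $u=\Lambda_t^{-1}x$, (A.11) gives
$$\Psi\big((x^\top\Delta_{t,b})_b\big)\ge\big\{\lambda\tau/128-C\nu-C\tau\sqrt{\lambda D}-4\lambda\big\}\|u\|\ge0.$$

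(ii) Take $\rho=0$ and let $E_{t,b}=\sum_{i\le t}(W_{i,b}-1)X_iX_i^\top$. The normal equations are
$$(\Lambda_t+E_{t,b})\Delta_{t,b}=G_{t,b}-\lambda\theta_*.\tag{A.13}$$
Since $\lambda\ge\nu D$, the uniform version of (A.1) gives
$$|u^\top E_{t,b}u'|\le C\sqrt{\nu D}\,\|u\|\,\|u'\|_{\Lambda_t},\qquad \Big\|\sum_{i\le t}W_{i,b}\varepsilon_iX_i\Big\|_{\Lambda_t^{-1}}\le C\sqrt{\nu D}.$$
The first bound implies $\Lambda_t+E_{t,b}\succeq\Lambda_t/2$. Together with the second bound and $\|\zeta_b\|\le C\tau\sqrt D$, this gives $\|\Delta_{t,b}\|_{\Lambda_t}\le R$.

For $u=\Lambda_t^{-1}x$, (A.13) now shows that
$$|x^\top\Delta_{t,b}-u^\top G_{t,b}|\le(\lambda+C\tau D\sqrt{\nu\lambda})\|u\|\le CC_0^{-1/2}\lambda\tau\|u\|.$$
Since $\Omega_t(u)\ge\lambda\tau\|u\|$, Proposition 1 gives the second part of (A.10). $\square$

**Proof of Theorem 2.** In this proof, let
$$h_t=\dot\mu(X_t^\top\theta_*),\qquad \Lambda_t=\sum_{i\le t}h_iX_iX_i^\top,\qquad \eta^2=\frac{2\kappa d}{n_0}\le\frac{2\phi}{C_0\nu D^2}.$$
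The matrix $\Lambda_{n_0}$ is deterministic, and the procedure is equivariant under linear changes of coordinates. We may therefore assume $\Lambda_{n_0}=\eta^{-2}I$. By B1 and B3, $\mathcal X$ then lies in the unit ball. For $t\ge n_0$ we have $\|u\|\le\eta\|u\|_{\Lambda_t}$.

Here $G_{t,b}=\sum_{i\le t}W_{i,b}\varepsilon_iX_i$. The uniform version of (A.1) gives, for $t\ge n_0$,
$$\|G_{t,b}\|_{\Lambda_t^{-1}}\le R:=C\sqrt{\phi\nu D},$$
$$\Big|\sum_{i\le t}(W_{i,b}-1)h_i(u^\top X_i)^2\Big|\le C\eta\sqrt{\nu D}\,\|u\|_{\Lambda_t}^2.$$

If $\|\Delta\|_{\Lambda_t}\le4R$, then $|x^\top\Delta|\le4\eta R\le1/2$ on $\mathcal X$. By B1, $\log\dot\mu$ is 1-Lipschitz. Therefore
$$\mu(X_i^\top(\theta_*+\Delta))-\mu(X_i^\top\theta_*)=h_i(1+\chi_i)X_i^\top\Delta,\qquad |\chi_i|\le8\eta R.$$
The gradient of the objective (3) at $\theta_*+\Delta$ is thus $\widetilde\Lambda\Delta-G_{t,b}$, where $\widetilde\Lambda=\sum_{i\le t}W_{i,b}h_i(1+\chi_i)X_iX_i^\top$. Since the weights are nonnegative,
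$$(1-\iota)\Lambda_t\preceq\widetilde\Lambda\preceq(1+\iota)\Lambda_t,\qquad \iota=C(C_0D)^{-1/2}\le1/2.$$
On the boundary $\|\Delta\|_{\Lambda_t}=4R$, the inner product of this gradient with $\Delta$ is at least $8R^2-4R^2>0$. The objective is strictly convex, so it has a unique minimizer, and $\|\Delta_{t,b}\|_{\Lambda_t}\le4R$.

For $u=\Lambda_t^{-1}x$, the first-order condition gives
$$|x^\top\Delta_{t,b}-u^\top G_{t,b}|\le4\iota R\|u\|_{\Lambda_t}\le CC_0^{-1/2}\sqrt{\phi\nu}\,\|u\|_{\Lambda_t}.$$
The quantity $\nu\|u\|$ obeys the same final bound. By B2, $\Omega_t(u)\ge\sqrt{\phi\nu/K}\,\|u\|_{\Lambda_t}$. Proposition 1 with $\rho=\lambda=0$ therefore yields $\Psi((x^\top\Delta_{t,b})_b)\ge0$.

Now let $t>n_0$, and put $h_t^*=\dot\mu(x_t^{*\top}\theta_*)$ and $q_t=h_t\|X_t\|^2_{\Lambda_{t-1}^{-1}}$. By (A.9), $(x_t^*-x_{t,b})^\top\theta_*\le1$ for every $b$. So $\dot\mu$ is within a factor $e$ of $h_t^*$ between $x_{t,b}^\top\theta_*$ and $x_t^{*\top}\theta_*$. Lemma 1 gives
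$$\bar r_t\le Ch_t^*R\operatorname{av}_b\|x_{t,b}\|_{\Lambda_{t-1}^{-1}}\le CR\sqrt{h_t^*\bar q_t}.$$
By (A.2) and (A.3), $\sum_{t>n_0}\bar q_t\le CD$. The Cauchy–Schwarz inequality gives the leading term, and the first $n_0$ rounds cost at most $2n_0$. $\square$

**Proof of Theorem 3.** The comparison of transition kernels and the total-variance bound below follow standard tabular arguments (Azar et al., 2017).

Let $P$ be the transition kernel, and let $Q^*,V^*$ be the optimal value functions. Put $\operatorname{gap}(s,a)=V^*(s)-Q^*(s,a)$ and $\varepsilon_i=Y_i+V^*(s_i')-Q^*(z_i)$. Write $\sigma^2(z)$ for the variance of $\varepsilon_i$ given $z_i=z$. Proposition 1 applies with $\rho=0$ and with $X_i$ the indicator vector of $z_i$.

Fix the start of an episode and suppress the time index. Let $N(z)$ count the visits to $z$. Let $N_b(z)$ and $N_b(z,s')$ be the weighted counts of visits and transitions. Define
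$$n(z)=\lambda+N(z),\qquad w(z)=\frac{\lambda\tau+\sigma(z)\sqrt{\nu N(z)}}{n(z)},\qquad g_b(z)=\frac{G_b(z)-\lambda Q^*(z)}{\lambda+N_b(z)},$$
and the substochastic kernels
$$P_b(s'|z)=\frac{N_b(z,s')}{\lambda+N_b(z)},\qquad \widetilde P(s'|z)=\frac{N(z)}{n(z)}P(s'|z).$$
Note that $\lambda\tau/n\le w\le2\tau$. For a policy $\pi$, write $J^\pi(f)$, $J_b^\pi(f)$ and $\widetilde J^\pi(f)$ for the expected sum of $f$ over the episode under $P$, $P_b$ and $\widetilde P$ respectively. Missing mass ends the episode.

By (5), $Q_b-Q^*=g_b+P_b(V_b-V^*)$. So the greedy policy $\pi_b$ is optimal for the reward $g_b-\operatorname{gap}$ under $P_b$. Comparing it with an optimal policy $\pi^*$ of the true process, whose gaps are zero, gives
$$0\le J_b^{\pi_b}(\operatorname{gap})\le J_b^{\pi_b}(g_b)-J_b^{\pi^*}(g_b).\tag{A.14}$$

*Step 1: comparing the kernels.* Let $\eta=c/(H\sqrt D)$ for a small constant $c$, and let $\beta=SH\nu L/\eta$. By (A.1) and the condition on $\lambda$,
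$$|N_b(z)-N(z)|\le\eta n(z),\qquad |G_b(z)|\le C\sqrt L\,n(z)w(z),$$
$$|N_b(z,s')-N(z)P(s'|z)|\le\eta N(z)P(s'|z)+C\nu L/\eta.$$
Consequently,
$$|g_b|\le C\sqrt Lw,\qquad \Big|g_b-\frac{G_b}n\Big|\le C\eta\sqrt Lw+\frac{2\lambda}n,\qquad |P_b-\widetilde P|\le4\eta\widetilde P+\frac{C\nu L}{\eta n}.\tag{A.15}$$

Let $U$ and $\widetilde U$ be the value functions of a reward $f$ for a deterministic policy $\pi$, under $P_b$ and $\widetilde P$. Since $|U|\le H\|f\|_\infty$, (A.15) gives
$$|U-\widetilde U|\le(1+4\eta)\widetilde P|U-\widetilde U|+4\eta\widetilde P|\widetilde U|+C\beta\|f\|_\infty/n.$$
Iterating over the layers and using $\eta H\le1$, we obtain
$$|J_b^\pi(f)-\widetilde J^\pi(f)|\le C\eta H\widetilde J^\pi(|f|)+C\beta\|f\|_\infty\widetilde J^\pi(1/n).\tag{A.16}$$

*Step 2: applying Proposition 1.* Let $u(z)$ be the probability that $\pi^*$ visits $z$ under $\widetilde P$, divided by $n(z)$. This vector is the same for all members. We have $\widetilde J^{\pi^*}(G_b/n)=u^\top G_b$, and the Cauchy–Schwarz inequality gives $\widetilde J^{\pi^*}(w)\le\sqrt{2d}\,\Omega(u)$. By (A.15) and (A.16),
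$$|J_b^{\pi^*}(g_b)-u^\top G_b|\le C\Big(\eta H\sqrt D+\frac{\beta\sqrt D}\lambda+\frac{\sqrt d}\tau\Big)\Omega(u).$$
For small $c$ and then large $C_0$, this is at most $\Omega(u)/1024$. Also $\nu\|u\|\le\Omega(u)/C_0$. Proposition 1 therefore gives $\Psi((J_b^{\pi^*}(g_b))_b)\ge0$.

Apply Lemma 1 to (A.14). Using (A.15), (A.16), $\beta\le\lambda$ and $\widetilde P\le P$, we get
$$\operatorname{av}_bJ_b^{\pi_b}(\operatorname{gap})\le C\sqrt L\operatorname{av}_bJ^{\pi_b}(w).\tag{A.17}$$

*Step 3: summing the regret.* The suboptimality of $\pi_b$ equals $J^{\pi_b}(\operatorname{gap})$. The kernel $P-\widetilde P$ has mass $\lambda/n$, and the expected remaining gap from any state is at most one. With (A.16), this gives
$$J^{\pi_b}(\operatorname{gap})\le\widetilde J^{\pi_b}(\operatorname{gap})+\widetilde J^{\pi_b}(\lambda/n)\le2J_b^{\p_b}(\operatorname{gap})+CJ^{\pi_b}(w),$$
where the superscript in the middle term is again $\pi_b$. Thus (A.17) implies $\bar r_t\le C\sqrt L\operatorname{av}_bJ^{\pi_b}(w)$.

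Under any policy, $0\le PV^*(z_h)\le V^*(s_h)\le1$. Telescoping gives
$$\mathbb E\sum_h\operatorname{Var}(V^*(s_{h+1})\mid z_h)\le\mathbb E\sum_h\{V^*(s_h)^2-(PV^*(z_h))^2\}\le2\,\mathbb E\sum_h\{V^*(s_h)-PV^*(z_h)\}\le2.$$
The squared rewards sum to at most one, so $J^\pi(\sigma^2)\le6$.

Let $q_t\le1$ be the sum of $1/n$ along episode $t$. By the Cauchy–Schwarz inequality,
$$\bar r_t\le C\sqrt L\,\big(\lambda\tau\bar q_t+\sqrt{\nu\bar q_t}\big).$$
Each pair is visited at most once per episode, so $\sum_tq_t\le CD$. By (A.2), also $\sum_t\bar q_t\le CD$. Summing over $t$ completes the proof. $\square$

**Proof of Theorem 4.** Since $c$ is small, we may assume that $d$ is large. Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors, let $\theta_*=\mathbf e_1$, and let the noise consist of independent random signs.

In the first $nd$ rounds, offer each singleton $\{\mathbf e_k\}$ exactly $n$ times. Let $\xi_1=0$, and for $k\ge2$ let $\xi_k$ be the sum of the rewards of $\mathbf e_k$. Put $u=\xi/\|\xi\|$, or $u=\mathbf e_2$ if $\xi=0$. In every later round, offer
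$$\{0,x\},\qquad x=n^{-1/2}\mathbf e_1-u/2.$$
The action $x$ is better by $n^{-1/2}$, and playing $0$ changes no estimate. It therefore suffices to show that $x^\top\theta_{nd,b}<0$ for every $b$.

Let $\Pi=2dB\nu(1+\lambda)(1+\tau)$. At time $nd$, write
$$(\lambda+n)\Delta_b=M_b+R_b,\qquad M_b=\sum_{i\le nd}W_{i,b}\varepsilon_iX_i.$$
By Markov's inequality, with probability at least $0.99$, all members satisfy
$$\|M_b\|\le\Pi^C\sqrt n,\qquad \|E_{nd,b}\|\le\Pi^C\sqrt n,\qquad \lambda\|\Delta_{0,b}\|\le\Pi^C.$$
For the refitted form, (A.13) then gives $\|\Delta_b\|\le\Pi^C/\sqrt n$, and hence $\|R_b\|\le\Pi^C$.

For the gradient form, (A.11) gives $R_b=\lambda\Delta_{0,b}-\sum_i(W_{i,b}-1)p_{i,b}X_i$. Orthogonality of the increments and the expectation of (A.12) yield
$$\mathbb E\|R_b\|^2=\lambda^2\mathbb E\|\Delta_{0,b}\|^2+\nu\,\mathbb E\sum_ip_{i,b}^2\le\Pi^C\log n.$$
So in either form, if $n$ exceeds a sufficiently large power of $\Pi$, then with probability at least $0.98$ all members have $\|R_b\|\le\sqrt n$ and $\|\Delta_b\|\le1$.

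The variable $\|\xi\|^2$ has mean $(d-1)n$ and variance at most $2dn^2$. Thus $\|\xi\|\ge\sqrt{nd}/2$ with probability at least $0.99$.

Given the noise, $u^\top M_b-\|\xi\|$ is a sum of independent centered terms, each bounded by $K\nu$, with total variance $\nu n$. By Bernstein's inequality and a union bound, with probability at least $0.99$,
$$\max_b\big|u^\top M_b-\|\xi\|\big|\le C\sqrt{\nu n\log(2B)}\le\sqrt{nd}/8.$$

On these events, $u^\top\theta_{nd,b}\ge\sqrt{d/n}/8$ and $\mathbf e_1^\top\theta_{nd,b}\le2$. Hence
$$x^\top\theta_{nd,b}\le(2-\sqrt d/16)/\sqrt n<0$$
for every member. $\square$
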